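\documentclass[10pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath, amsfonts, amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{On the Minimum Blocklength of OR Many-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the OR many-access channel, each of $N$ users is active with probability $N_a/N$, and an active user sends one of $M$ messages. Zhang and Huang found the blocklength needed for reliable decoding up to a constant factor. We prove that it is asymptotically
\[
\max\left\{N_a\log_2\frac{NM}{N_a},\ \min\left\{\frac{N_a\log_2N_a}{\ln2},\ N+\frac{N_a\log_2(N_aM)}{2\ln2}\right\}\right\},
\]
with a strong converse over all codes. We assume $N_a\to\infty$ and a growth condition, which holds for every $M$ if $N_a=o(N/\log N)$, and for $M\ge N^{\Omega(1)}$ if $N_a=o(N/\log\log N)$. The last term has no counterpart in group testing, and in dense systems it beats the optimal group testing length by a factor of up to two. Under the same conditions, and for $M\ge2$, we also find the threshold for a receiver that knows the active users. For $N_a=\Theta(N^\beta)$, $0<\beta<1$, and polynomial $M\ge2$, this yields the exact region of phase lengths of two-phase schemes, and the exact cost of recognizing activity separately.
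\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver serving a large population of sporadically active devices has to learn both who is transmitting and what is being sent. The many-access model \cite{chen} asks how many channel uses this takes when the number $N$ of users, the mean number $N_a$ of active users and the number $M$ of messages grow together. For the channel whose output is the Boolean OR of its inputs, Zhang and Huang \cite{zh} took $N_a=\Theta(N^\beta)$ with $0<\beta<1$, and $M=\Theta(N^\gamma)$. They showed that the minimum blocklength, in units of $N_a\log_2N$, lies between $1-\beta+\gamma$ and $(1+\gamma)/\ln2$. Their scheme sends a signature and then a payload, and deliberately leaves activity recognition unfinished after the signature. They left open whether this is optimal, and they excluded the extreme values of $\beta$.

With $M=1$ the problem is non-adaptive group testing. Its sharp threshold was found by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{cghl1, cghl2}, following \cite{jas}, and was extended to general sparsity by Bay, Scarlett and Price \cite{bsp}. For $0<\beta<1$ these results lead quickly to the cost $\max\{1-\beta+\gamma,\beta/\ln2\}$, which we do not claim as new. They do not, however, use the fact that a user sends at most one of its codewords. Once the receiver knows that a user is active, interference that hides the transmitted codeword is not enough to cause an error: another codeword of that user must also fit the output.

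We determine exactly how much this fact is worth. Under the growth condition (\ref{eqn:A}) below, we obtain the sharp threshold both for the original problem and for a receiver that is told the active set. The first threshold has a new branch, which appears when $N_a$ reaches the order $N/\log N$. For example, if $M=\Theta(N^\gamma)$ with $0<\gamma<1$, and $N/\log N\ll N_a\ll N/\log\log N$, the optimal length is $(1+\gamma)/2$ times that of the best group testing design on the $NM$ codewords. The second threshold matters throughout the regime of \cite{zh}. It replaces the sufficient conditions on the two phase lengths given there by the exact region. It also shows that, for $M\ge2$, completing activity recognition first is optimal if and only if $\beta/\ln2\le\min\{1-\beta,\gamma\}$.

The main work is the converse. We start from the positive correlation method of \cite{mtt, aldridge, cghl2, bsp}, which finds one hidden codeword. We need two indistinguishable codewords of the same user, in an arbitrary codebook, and the code may give that user positions on which interference is rare or impossible.

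Sections \ref{sec:model} and \ref{sec:tools} give the model and three auxiliary lemmas. Section \ref{sec:main} establishes the two thresholds, and Section \ref{sec:two} applies them to two-phase schemes.

\section{Preliminary of OR Many-Access Channels}
\label{sec:model}

We write $\log$ for $\log_2$ and $h_2$ for the binary entropy function, and put
\[
k=N_a,\qquad p=k/N,\qquad n=NM,\qquad \ell=\log k,\qquad \rho=p\ell .
\]
An \emph{item} is one of the $n$ (user, message) pairs. A code of length $L$ assigns to each item a binary array, which we identify with its set of ``1'' positions. Independently of the others, each user is active with probability $p$, in which case it sends the array of a uniformly chosen message. Inactive users are silent. The receiver sees the union of the transmitted arrays, and $P_c$ denotes the probability that it recovers the set $S$ of transmitted items exactly. Randomized codes cannot do better than the best deterministic code.

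The receiver is \emph{informed} if it is also told which users are active, and \emph{uninformed} otherwise. The transmitters are never told. The problem of \cite{zh} is the uninformed one.

\begin{defn}
A sequence $L^*$ is a threshold if, for every fixed $\epsilon\in(0,1)$, some codes of length at most $(1+\epsilon)L^*$ have $P_c\to1$, and all codes of length at most $(1-\epsilon)L^*$ have $P_c\to0$.
\end{defn}

Our results are expressed through
\begin{equation}
T_1=\frac{k\log k}{\ln2},\qquad T_2=\frac{k\log(kM)}{2\ln2},\qquad L_g=\max\left\{k\log\frac nk,\ T_1\right\}.
\end{equation}
If the $n$ items were transmitted independently, each with probability $k/n\le1/2$, and $k\to\infty$, the threshold would be $\min\{L_g,n\}$ \cite[Theorem 2.1]{bsp}. We use this only for comparison.

The converses assume
\begin{equation}
\label{eqn:A}
k\to\infty,\qquad p\log\log k\to0,\qquad \rho\log(2+\rho)=o(\log(M+1)).
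\end{equation}
Given $k\to\infty$, this holds for every $M$ if $k=o(N/\log N)$. It holds for every $M\to\infty$ if $k=O(N/\log N)$, and for every $M\ge N^{\Omega(1)}$ if $k=o(N/\log\log N)$.

Besides the Chernoff and McDiarmid inequalities, we use two standard facts \cite{blm}. Harris's inequality says that if events determined by independent bits are all increasing, or all decreasing, then the probability of their intersection is at least the product of their probabilities. The Efron--Stein inequality says that a function $F$ of independent variables satisfies $\mathrm{Var}\,F\le\sum_v\E(F-F^{(v)})^2$, for any functions $F^{(v)}$ of the variables other than the $v$th.

\section{Preliminary of Bloom Filters and Covering}
\label{sec:tools}

We use Bloom filters in partitioned form, a variant of the designs studied in \cite{jas, cghl1}. A \emph{filter} consists of $K$ blocks of length $B=\lceil k/\ln2\rceil$. Each block has a single ``1'', placed by an independent uniform hash. For a set $\mathcal T$ of filters, $Z_b(\mathcal T)$ is the number of ``0''s in block $b$ of their union.

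\begin{lem}
\label{lem:replace}
({\bf Replacement property}) Let $k,K\to\infty$, and take $a=(1+o(1))k$ independent filters. With probability $1-o(1)$, uniformly over all subsets $\mathcal T$ of them,
\begin{equation}
\label{eqn:typical}
\sum_{b=1}^K\left|Z_b(\mathcal T)-B2^{-|\mathcal T|/a}\right|=o(KB).
\end{equation}
Fix filters satisfying (\ref{eqn:typical}), remove any $\alpha a$ of them, and add any number of fresh independent filters. The probability that the union is unchanged on $K'$ given blocks is at most $2^{-\alpha K'B+o(KB)}$, uniformly in these choices.
\end{lem}
{\it Proof:} The variable $Z_b(\mathcal T)$ has mean $B(1-1/B)^{|\mathcal T|}$ and variance at most $a$, so the left side of (\ref{eqn:typical}) has mean $o(KB)$. It depends on at most $aK$ hashes, each of which changes it by at most one. By McDiarmid's inequality it exceeds its mean by $K^{3/4}B$ with probability at most $e^{-k\sqrt K}$. A union bound over the $2^a$ subsets gives (\ref{eqn:typical}).

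Let $\mathcal S$ be the set of all $a$ filters and $\mathcal T$ the set of retained ones. Given its size, the new set of ``0''s in block $b$ is a uniform subset of the ``0''s of $\mathcal T$. The probability in question is therefore at most $\prod_b\binom{Z_b(\mathcal T)}{Z_b(\mathcal S)}^{-1}$, the product being over the $K'$ blocks. By (\ref{eqn:typical}), Stirling's formula and the uniform continuity of $xh_2(y/x)$ on $0\le y\le x\le1$, its logarithm is
\[
-K'B\,2^{\alpha-1}h_2(2^{-\alpha})+o(KB).
\]
Finally, with $v=2^\alpha-1\in[0,1]$,
\[
2\ln2\,\left[2^{\alpha-1}h_2(2^{-\alpha})-\alpha\right]=v\ln(1/v)-(1-v)\ln(1+v)\ge0,
\]
because $\ln(1/v)\ge1-v$ and $v\ge\ln(1+v)$. $\Box$

The next two lemmas apply to arbitrary arrays. The first is the basic estimate of \cite{mtt, aldridge, cghl2}.

\begin{lem}
\label{lem:cover}
({\bf Covering property}) Let each array in a fixed list be switched on independently with probability $p\to0$. Suppose that each position $t$ of a set $x$ lies in $d_t\ge1$ of the arrays, and let $c=\sum_{t\in x}1/(1+d_t)$. Then $x$ is covered with probability at least $2^{-(1+o(1))c\ln2/p}$, where $o(1)$ depends only on $p$.
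\end{lem}
{\it Proof:} Harris's inequality gives the lower bound $\prod_{t\in x}(1-e^{-pd_t})$. The function $-\lambda\ln(1-e^{-\lambda})$ has maximum $(\ln2)^2$, attained at $\lambda=\ln2$. Hence for every $d\ge1$,
\[
-(1+d)\ln(1-e^{-pd})\le\frac{(\ln2)^2}p-\ln(1-e^{-p})=(1+o(1))\frac{(\ln2)^2}p.\qquad\Box
\]

\begin{lem}
\label{lem:double}
({\bf Double covering property}) Consider $m\ge2$ increasing events determined by independent bits, each of probability at least $q$. The number $X$ of them that occur satisfies
\[
\E\left[X\mathbf 1\{X\ge2\}\right]\ge\tfrac18\min\{mq,(mq)^2\}.
\]
\end{lem}
{\it Proof:} Let the probabilities be $q_1,\ldots,q_m$. We have $X\mathbf 1\{X\ge2\}\ge X-1+\mathbf 1\{X=0\}$. By Harris's inequality for the complementary events, the mean of the right side is at least $\sum_iq_i-1+\prod_i(1-q_i)$. This is nondecreasing in each $q_i$, and so is at least
\[
mq-1+(1-q)^m=q\sum_{j=0}^{m-1}\left[1-(1-q)^j\right]\ge\frac q2\sum_{j=0}^{m-1}\min\{1,jq\}\ge\frac{q(m-1)}4\min\{1,mq\}.\qquad\Box
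\]

No upper bound on the correlations is needed in Lemma \ref{lem:double}. This will let us gain a factor of nearly $M$ without knowing how the codewords of a user overlap.

\section{Thresholds of OR Many-Access Channels}
\label{sec:main}

We can now state the main result.

\begin{prop}
\label{prop:main}
Assume (\ref{eqn:A}). For the uninformed receiver, a threshold is
\begin{equation}
\label{eqn:Lm}
L_m=\max\left\{k\log\frac{NM}k,\ \min\{T_1,\ N+T_2\}\right\}.
\end{equation}
For the informed receiver and $M\ge2$, a threshold is
\begin{equation}
\label{eqn:Ld}
L_d=\max\left\{k\log M,\ \min\{T_1,\ T_2\}\right\}.
\end{equation}
Both achievability statements need only $k\to\infty$.
\end{prop}
{\it Proof:} A \emph{two-phase code} of lengths $(L_1,L_2)$ is a code of length $L_1+L_2$ whose first $L_1$ symbols, the signature, depend on the user alone. The other symbols form the payload. We allow $L_1=0$. The proof rests on two lemmas, which are proved afterwards.

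\begin{lem}
\label{lem:coding}
Let $k\to\infty$, fix $\epsilon>0$, and suppose that $L_2\ge(1+\epsilon)L_d$ and $L_1=O(L_2)$. Then there are two-phase codes of lengths $(L_1,L_2)$ with $P_c\to1$ for the informed receiver. If in addition $L_1+L_2\ge(1+\epsilon)L_g$, the same holds for the uninformed receiver.
\end{lem}

\begin{lem}
\label{lem:converse}
Assume (\ref{eqn:A}) and fix $\epsilon\in(0,1)$. Let $T=\min\{T_1,N+T_2\}$ for the uninformed receiver. For the informed receiver let $M\ge2$ and $T=\min\{T_1,T_2\}$. Then all codes of length $L\le(1-\epsilon)T$ have $P_c\to0$.
\end{lem}

Lemma \ref{lem:coding} with $L_1=0$ achieves $L_d$ for the informed receiver and $L_g$ for the uninformed one. If $T_1\le N+T_2$, then $L_m=L_g$. Otherwise $M<k$, so that $k\log M\le T_2$ and $L_d=T_2$. In this case we give each user one position of its own in which to announce its activity, and append a code for the informed receiver. This achieves $N+T_2\le L_m$.

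For the converses, Lemma \ref{lem:converse} leaves only the first terms of (\ref{eqn:Lm}) and (\ref{eqn:Ld}). With probability $1-o(1)$ there are at least $k'=(1-\epsilon/2)k$ active users. An uninformed receiver decodes at most $2^L$ sets correctly, and a set of at least $k'$ items has probability at most $(k/n)^{k'}$. Thus $P_c\le o(1)+2^L(k/n)^{k'}$. Conditioning on the active set gives, in the same way, $P_c\le o(1)+2^LM^{-k'}$ for the informed receiver. These bounds vanish for $L\le(1-\epsilon)k\log(n/k)$ and $L\le(1-\epsilon)k\log M$, respectively. $\Box$

\medskip
\noindent{\it Proof of Lemma \ref{lem:coding}:} Put $L=L_1+L_2$, $K_j=\lfloor L_j/B\rfloor$ and $K=K_1+K_2$. Independently, give each user a signature filter of $K_1$ blocks and each item a payload filter of $K_2$ blocks. Unused positions are ``0''. It suffices to show that the error probability averaged over this ensemble vanishes. For large $k$,
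\begin{equation}
\label{eqn:K2}
K_2\ge(1+\epsilon/2)\max\left\{\ln2\,\log M,\ \min\{\ell,\tfrac12\log(kM)\}\right\},
\end{equation}
so $K_2\to\infty$ and $k=o(L)$. In the uninformed case we also have
\begin{equation}
\label{eqn:K}
K\ge(1+\epsilon/2)\max\{\ln2\,\log(n/k),\ \ell\}.
\end{equation}

The receiver returns a smallest set of items, at most one per user, that produces the output. The informed receiver considers only sets with the correct users.

Condition on $S$, whose size $a$ we may assume to be $(1+o(1))k$. A \emph{rival} is a set obtained from $S$ by changing the messages of $m_1$ users, dropping $m_2$ other users, and adding items of at most $m_2$ inactive users, where $m_1+m_2\ge1$. For the informed receiver, $m_2=0$. An error requires a rival with the same output as $S$. Condition also on the transmitted filters, and assume (\ref{eqn:typical}). As in \cite{cghl1}, distant and nearby rivals are treated separately. Let $\delta>0$ be a small constant, chosen below.

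\emph{Distant rivals: $m_1+m_2>\delta k$.} Put $\alpha_j=m_j/a$. Since $\sum_{j\le m_2}\binom nj\le e^k(n/k)^{m_2}$, the number of rivals with given $m_1,m_2$ is at most
\[
3^aM^{m_1}e^k(n/k)^{m_2}\le2^{(\alpha_1L_2+\alpha_2L)/(1+\epsilon)+o(L)}.
\]
Apply Lemma \ref{lem:replace} with $\alpha=\alpha_2$ to the signature blocks and with $\alpha=\alpha_1+\alpha_2$ to the payload blocks. It shows that each rival reproduces the output with probability at most $2^{-(\alpha_1L_2+\alpha_2L)+o(L)}$. Here $\alpha_1L_2+\alpha_2L\ge\delta L_2/2=\Omega(L)$. The sum over all distant rivals therefore vanishes.

\emph{Nearby rivals: $m_1+m_2\le\delta k$.} Call a ``1'' of an active user \emph{private} if no other active user sends a ``1'' there. Let user $u$ have $r_u$ private positions, of which $r'_u$ lie in the payload. Let $\xi_b$ be the larger of $1/2$ and the fraction of ``1''s in block $b$ of the output. By (\ref{eqn:typical}) and the AM--GM inequality, the product $\xi$ of the $\xi_b$ over the payload blocks is at most $(1/2+o(1))^{K_2}$.

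Fix a rival and a payload block in which the changed and dropped users have $j$ private positions. The new items must hit these $j$ positions, and the $m_1$ items with changed messages must land on ``1''s of the output. A union bound over the assignments of the $j$ positions to distinct new items bounds the probability by
\[
(\delta k/B)^j\,\xi_b^{\,m_1-j}\le(2\delta)^j\,\xi_b^{\,m_1}.
\]
In a signature block where the dropped users have $j$ private positions, the bound is likewise $(2\delta)^j$. There are at most $M$ choices per changed user, and at most $(n+1)^{m_2}$ choices of added items. Summing over the sets of changed and dropped users bounds the total probability by $e^{\Lambda_1+\Lambda_2}-1$, where
\begin{equation}
\label{eqn:Lambda}
\Lambda_1=M\xi\sum_{u\ \mathrm{active}}(2\delta)^{r'_u},\qquad \Lambda_2=(n+1)\sum_{u\ \mathrm{active}}(2\delta)^{r_u}.
\end{equation}
The term $\Lambda_2$ is absent for the informed receiver.

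It remains to show that both terms vanish in probability. Over the choice of the transmitted filters, $r'_u$ and $r_u$ are binomial, with $K_2$ and $K$ trials and success probability $(1-1/B)^{a-1}\to1/2$. If $M\le k$, the mean of $\Lambda_1$ on the event (\ref{eqn:typical}) is at most
\[
aM\left(\frac{1+2\delta}4+o(1)\right)^{K_2}.
\]
This vanishes for small $\delta$, because $kM\le4^{K_2/(1+\epsilon/2)}$ by (\ref{eqn:K2}).

If $M>k$, then (\ref{eqn:K2}) gives $K_2\ge(1+\epsilon/2)\ell$ and $kM\le2^{3K_2}$. For a small $\eta=\eta(\epsilon)>0$,
\[
\Pr[r'_u\le\eta K_2]\le2^{(h_2(\eta)-1+o(1))K_2}=o(1/k).
\]
So with probability $1-o(1)$ we have $\Lambda_1\le2\cdot2^{3K_2}(2\delta)^{\eta K_2}$, which vanishes for small $\delta$. The same argument applies to $\Lambda_2$, since (\ref{eqn:K}) gives $K\ge(1+\epsilon/2)\ell$ and $kn\le2^{4K}$. $\Box$

\medskip
\noindent{\it Proof of Lemma \ref{lem:converse}:} Put $\delta=\epsilon/8$ and $w=\lfloor T/N\rfloor$. Implicit constants may depend on $\epsilon$. Since $T\le T_1$, we have $L=O(k\ell)$ and $w\le\rho/\ln2$. Hence (\ref{eqn:A}) gives
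\begin{equation}
\label{eqn:w}
w\log\ell=o(\ell),\qquad w\log(w+2)=o(\log(M+1)).
\end{equation}
Give each item the \emph{mass} $p/M$, which is its probability of being sent. The total mass is $k$.

\emph{Step 1: Bounding the degrees.} This step follows \cite{cghl2}. If the items containing a position have mass above $\ell^2$, the output there is ``0'' with probability at most $e^{-\ell^2}$. We delete all such positions, which changes the optimal $P_c$ by $o(1)$. Call an item \emph{long} if it has more than $\ell^4$ remaining positions, and \emph{short} otherwise. The fraction of long items is at most $L\ell^2/(k\ell^4)=o(1)$. Let $x_i$ be the set of remaining positions of item $i$ if it is short, and let $x_i=\emptyset$ if it is long.

\emph{Step 2: Reduction to a first moment.} Independently, make each user a \emph{test} user with probability $\delta$, a \emph{reserve} user with probability $\delta$, and a \emph{main} user otherwise. Give each reserve user one of $2w+1$ colors, uniformly at random. These roles belong to the analysis only and do not affect $P_c$.

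Let $Y$ be the union of the $x_i$ over the items sent by main and reserve users. The \emph{trace} of a short item $i$ of a test user is $x_i\setminus Y$. For a test user $u$, let
\[
F_u=\frac pM\left(\#\{\text{short items of }u\}-\#\{\text{distinct traces of these items}\}\right),
\]
where, for the uninformed receiver, the empty trace is left out of the second count. Let $F$ be the sum of the $F_u$ over the test users. Call a short item of a test user \emph{ambiguous} if another short item of that user has the same trace, or if the receiver is uninformed and the trace is empty. The ambiguous items of $u$ have mass at most $2F_u$.

Fix the roles. Reveal to the receiver the activities and messages of all main and reserve users. For each test user, reveal the trace of its item if the item is short, the item itself if it is long, and the empty set if the user is inactive. This information determines the channel output. The test users are conditionally independent, and since $1-p\ge p/M$, the best guess of the state of test user $u$ is correct with probability $1-F_u$. Consequently
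\begin{equation}
\label{eqn:expF}
P_c\le\E\prod_{u\ \mathrm{test}}(1-F_u)\le\E e^{-F}.
\end{equation}

Let $F^{(v)}$ be the value of $F$ when a main or reserve user $v$ is silenced. Silencing $v$ refines the partition of each codebook by traces. The number of counted traces grows by at most the number of previously ambiguous items whose trace changes. Therefore $F-F^{(v)}$ is nonnegative, and is at most the mass of the ambiguous items that contain a position contributed to $Y$ by $v$ alone. By Step 1,
\[
F-F^{(v)}\le\ell^6,\qquad \sum_v(F-F^{(v)})\le2\ell^4F.
\]
The Efron--Stein inequality now gives $\mathrm{Var}\,F\le2\ell^{10}\E F$. By Chebyshev's inequality and (\ref{eqn:expF}), $P_c\to0$ as soon as some choice of roles has $\E F\ge k^\delta$. It is thus enough to prove, with random roles, that
\begin{equation}
\label{eqn:goal}
\E F\ge k^{2\delta-o(1)}.
\end{equation}

\emph{Step 3: Many items are weakly protected.} Let every main user draw its message before its activity is decided. For a user $u$, let $d_t^u$ be the number of main users other than $u$ whose drawn item $j$ has $t\in x_j$. For an item $i$ of $u$, put
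\[
c_i=\sum_{t\in x_i}\frac1{1+d_t^u}.
\]
Call $t\in x_i$ \emph{solo} if $d_t^u=0$, and let $s_i\le c_i$ be the number of solo positions. These quantities depend only on the roles and draws of the other users.

The values $c_i$ of the items drawn by main users add up to at most $L$, since each position contributes either zero or one in total. For the rest of this step, let $i$ be a uniformly random item and $u$ its user. Then
\begin{equation}
\label{eqn:cost}
\E c_i\le\frac L{(1-2\delta)N}\le(1-6\delta)\frac TN,\qquad\text{so}\qquad \Pr\left[c_i\le(1-3\delta)\frac TN\right]\ge3\delta.
\end{equation}

Given their draws, the main users cannot cover a solo position. We show that such a position usually either can be covered by the reserve users or belongs to a short list fixed by the code.

Let $f_{vt}$ be the fraction of the items $j$ of user $v$ with $t\in x_j$. Put $G=g(w+1)^2$, where $g\ge2$ is a large integer depending only on $\delta$, and put $\sigma=\delta N/T$. The $G$ users with the largest $f_{vt}$ are said to \emph{hold} $t$, ties being broken arbitrarily. Call $t$ \emph{rare} if the sum of $f_{vt}$ over its non-holders is at most $\sigma$. The probability that $x_i$ contains a rare position not held by $u$ is at most
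\begin{equation}
\label{eqn:rare}
L\sigma/N\le\delta.
\end{equation}

Call $t$ \emph{reachable} for $u$ if, for each color, the sum of $f_{vt}$ over the reserve users $v\ne u$ of that color is at least $\delta\sigma/(4(2w+1))$. Suppose that $t$ is not rare, and truncate all the $f_{vt}$ at the $G$th largest value. The truncated numbers have a sum $\Sigma>\sigma$, and each is at most $\Sigma/G$.

Conditioned on $d_t^u=0$, the users $v\ne u$ remain independent, and each has any given color with probability at least $\delta/(2w+1)$. The truncated sum of one color then has mean at least $\delta\Sigma/(2(2w+1))$. By the Chernoff bound and the choice of $g$,
\[
\Pr[t\text{ is not reachable for }u\mid d_t^u=0]\le(2w+1)\exp\left(-\frac{\delta G}{16(2w+1)}\right)\le\frac\delta{w+1}.
\]
Hence the expected number of positions of $x_i$ that are solo, not rare and not reachable is at most
\begin{equation}
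\label{eqn:unreach}
\frac\delta{w+1}\,\E s_i\le\frac\delta{w+1}\cdot\frac TN\le\delta.
\end{equation}

Call an item $i$ of a user $u$ \emph{usable} if
\begin{itemize}
\item $i$ is short and $c_i\le(1-3\delta)T/N$;
\item every solo position of $i$ is held by $u$ or reachable for $u$;
\item $u$ holds at most $4G(w+1)/\delta$ positions.
\end{itemize}
A user holds at most $GL/N\le G(w+1)$ positions on average, so the last condition fails with probability at most $\delta/4$. By (\ref{eqn:cost})--(\ref{eqn:unreach}), a random item is usable with probability at least $\delta/2$. It follows that, with probability at least $\delta/4$, a uniformly random user has at least $\delta M/4$ usable items. For each user, this event is independent of its own role.

\emph{Step 4: Usable items become ambiguous.} Fix roles and draws under which a test user $u$ has at least $\delta M/4$ usable items. What remains random is the activity of the main users, and the activity and messages of the reserve users. Except in one case, treated at the end, we show that conditionally
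\begin{equation}
\label{eqn:Fu}
\E F_u\ge p\,k^{-1+2\delta-o(1)},
\end{equation}
uniformly. The expected number of such test users is at least $\delta^2N/4$, so (\ref{eqn:Fu}) implies (\ref{eqn:goal}).

A usable item $i$ has $s_i\le w$. Let $E_i$ be the event that the active main users cover all its non-solo positions. This event is increasing in their activities. By Lemma \ref{lem:cover},
\[
-\log\Pr[E_i]\le(1+o(1))\frac{(c_i-s_i)\ln2}p\le(1-2\delta)\frac{(T-Ns_i)\ln2}k.
\]
We always have $T\le T_1$. If the receiver is informed, or if $s_i\ge1$, we also have $T-Ns_i\le T_2$. Thus
\begin{align}
\Pr[E_i]&\ge k^{-1+2\delta}&&\text{always},\label{eqn:q1}\\
\Pr[E_i]&\ge q:=\min\{k,\sqrt{kM}\}^{-1+2\delta}&&\text{if informed or }s_i\ge1.\label{eqn:q2}
\end{align}

Suppose first that the receiver is uninformed and that at least half of the usable items of $u$ have $s_i=0$. Such an item has empty trace on $E_i$, so (\ref{eqn:q1}) gives (\ref{eqn:Fu}).

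Otherwise at least $\delta M/8$ usable items satisfy (\ref{eqn:q2}). By passing to subsequences, we may assume that $M\to\infty$ or that $M$ is bounded. Let $M\to\infty$. The \emph{pattern} of a usable item is the set of its solo positions held by $u$. The number of patterns is at most
\[
\Xi=\left(1+4G(w+1)/\delta\right)^w=2^{O(w\log(w+2))}.
\]
By (\ref{eqn:w}), $\Xi$ is both $k^{o(1)}$ and $M^{o(1)}$. We can therefore choose $m\ge\delta M/(8\Xi)$ usable items that satisfy (\ref{eqn:q2}) and share a pattern. Here $m\ge2$ and $m\ge Mk^{-o(1)}$. Let $X$ be the number of these items for which $E_i$ occurs.

Condition on the activity of the main users, and suppose that $X\ge2$. For each of the $X$ items choose a partner among the other $X-1$. An item and its partner have at most $2w$ solo positions outside their common pattern, and all of them are reachable. Assign distinct colors to these positions. Since $p\sigma=\delta k/T\ge\delta\ln2/\ell$, the users of the assigned color cover a given position with probability at least
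\[
1-\exp\left(-\frac{p\delta\sigma}{4(2w+1)}\right)\ge\ell^{-3}.
\]
Different colors are independent. So with probability at least $\ell^{-6w}$ all these positions are covered, and $\ell^{-6w}=k^{-o(1)}$ by (\ref{eqn:w}). In that event both traces equal the common pattern minus $Y$, and the item is ambiguous. By linearity of expectation and Lemma \ref{lem:double},
\[
\E F_u\ge\frac p{2M}\,\ell^{-6w}\,\E\left[X\mathbf 1\{X\ge2\}\right]\ge p\,k^{-o(1)}\min\{q,Mq^2\}.
\]
Now $q\ge k^{-1+2\delta}$ and $Mq^2\ge M(kM)^{-1+2\delta}\ge k^{-1+2\delta}$, which proves (\ref{eqn:Fu}).

Finally let $M$ be bounded. Then (\ref{eqn:A}) forces $\rho\to0$, so $T/N\to0$ and usable items have no solo positions. The uninformed receiver has thus already been dealt with. For the informed receiver we prove (\ref{eqn:goal}) directly. Choose a uniform user $u$ and a uniform pair $i,j$ of distinct items of $u$. By the first part of (\ref{eqn:cost}), with probability at least $3\delta-o(1)$ both items are short and
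\[
c_i+c_j\le2(1-3\delta)T/N<1.
\]
Then neither has a solo position. Since $T\le T_2$, Lemma \ref{lem:cover} shows that the main users other than $u$ cover $x_i\cup x_j$ with probability at least $(kM)^{-1+2\delta}$. If this happens and $u$ is a test user, then $F_u\ge p/M$. Hence $\E F=\Omega(k^{2\delta})$. $\Box$

\medskip
The quantity $\min\{q,Mq^2\}$ in Step 4 has a simple meaning. It is the order of the error probability of $M$ disjoint codewords, each hidden independently with probability $q$. Orthogonal signaling plays a similar extremal role for single-user channels under an energy constraint \cite{gallager}.

Some restriction like the last one in (\ref{eqn:A}) is necessary. Time-sharing has length $N\lceil\log(M+1)\rceil$, which is $o(L_m)$ when $\log(M+1)=o(\rho)$. We do not know whether the factors $\log(2+\rho)$ and $\log\log k$ can be removed from (\ref{eqn:A}). In particular, Lemma \ref{lem:converse} does not cover $N_a=\Theta(N)$.

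\section{Two-Phase Schemes Revisited}
\label{sec:two}

Following \cite{zh}, we now measure lengths in units of $N_a\log N$ and call them costs. Let $N_a=N^{\beta+o(1)}\to\infty$ and $M=N^{\gamma+o(1)}$. For $0\le\beta<1$, Prop.~\ref{prop:main} gives the minimum costs
\begin{align}
\Omega_a&=\max\left\{1-\beta,\ \frac\beta{\ln2}\right\},\qquad
\Omega_m=\max\left\{1-\beta+\gamma,\ \frac\beta{\ln2}\right\},\\
\Omega_d&=\max\left\{\gamma,\ \min\left\{\frac\beta{\ln2},\ \frac{\beta+\gamma}{2\ln2}\right\}\right\}.
\end{align}
They refer to activity recognition ($M=1$), message transmission, and decoding by an informed receiver ($M\ge2$), respectively.

At $\beta=1$ the formula for $\Omega_m$ changes. Suppose that $\gamma>0$, $N_a=o(N/\log\log N)$ and $\rho\to\rho_0\in(0,\infty]$. Then
\begin{equation}
\Omega_m=\max\left\{\gamma,\ \min\left\{\frac1{\ln2},\ \frac1{\rho_0}+\frac{1+\gamma}{2\ln2}\right\}\right\}.
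\end{equation}
For $\gamma<1$ and $\rho_0>2\ln2/(1-\gamma)$, this is strictly below the cost $1/\ln2$ of group testing on $NM$ items. An optimal scheme then polls every user once and lets the payloads share the remaining positions.

We return to $0<\beta<1$ and ask how the length can be divided between signature and payload.

\begin{defn}
A pair $(\kappa_1,\kappa_2)$ of nonnegative numbers is feasible if there are two-phase codes of lengths $L_j=\lceil\kappa_jN_a\log N\rceil$, $j=1,2$, with $P_c\to1$ for the uninformed receiver. It is feasible with separation if, for some such codes, the first phase alone also reveals the active set with probability tending to one.
\end{defn}

It is shown in \cite{zh} that $\kappa_2>(\beta+\gamma)/\ln2$ and $\kappa_1+\kappa_2>(1+\gamma)/\ln2$ suffice for feasibility. The exact conditions are as follows.

\begin{prop}
\label{prop:region}
Let $N_a=\Theta(N^\beta)$ with $0<\beta<1$, and let $M=\Theta(N^\gamma)$ with $\gamma\ge0$ and $M\ge2$.\\
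(1) The closure of the set of feasible pairs is $\{\kappa_1\ge0,\ \kappa_2\ge\Omega_d,\ \kappa_1+\kappa_2\ge\Omega_m\}$.\\
(2) The closure of the set of pairs feasible with separation is $\{\kappa_1\ge\Omega_a,\ \kappa_2\ge\Omega_d\}$.\\
(3) The cost $\Omega_a+\Omega_d$ of separation equals $\Omega_m$ if and only if $\beta/\ln2\le\min\{1-\beta,\gamma\}$.
\end{prop}
{\it Proof:} Condition (\ref{eqn:A}) holds. A receiver that is told the active set can compute the output of the first phase. The payloads alone must therefore form a reliable code for the informed receiver, and Prop.~\ref{prop:main} gives $\kappa_2\ge\Omega_d$. Applied to the whole code, it gives $\kappa_1+\kappa_2\ge\Omega_m$. If both inequalities are strict, Lemma \ref{lem:coding} applies, since $L_g=L_m$ for large $N$. This proves (1).

Under separation the signatures form a reliable code with $M=1$, so $\kappa_1\ge\Omega_a$. Conversely, such a code can be followed by any reliable code for the informed receiver. This proves (2).

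For (3), note that $\Omega_a+\Omega_d>\beta/\ln2$. Equality with $\Omega_m$ thus holds exactly when $\Omega_a=1-\beta$ and $\Omega_d=\gamma$. The first condition says $\beta/\ln2\le1-\beta$. The second fails if $\gamma\le\beta$, because then $(\beta+\gamma)/(2\ln2)>\gamma$. If $\gamma>\beta$, it says $\beta/\ln2\le\gamma$. $\Box$

This settles the question on partial activity recognition raised in \cite{zh}. A signature phase causes no loss precisely when its cost is at most $\Omega_m-\Omega_d$. Outside the range in (3), such a phase is too short to identify the active set, so every optimal two-phase scheme must leave that task unfinished. The loss from separation can be large. It is a factor of $3/2$ for $\beta=1/2$ and any fixed $M\ge2$, and a factor of $2$ for $\beta=\gamma=3/4$.

The receiver in Lemma \ref{lem:coding} searches exhaustively. On the branches involving $T_2$, a variant of the definite defectives rule \cite{abj} is enough.

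\begin{prop}
\label{prop:complexity}
Let $k\to\infty$ and $2\le M\le k$, and fix $\epsilon>0$. There are codes of length $\lceil(1+\epsilon)T_2\rceil$ for the informed receiver, and of length $N+\lceil(1+\epsilon)T_2\rceil$ for the uninformed one, with $P_c\to1$ and a decoder that reads the output and makes $O(M\log k)$ hash evaluations and counter operations per active user.
\end{prop}
{\it Proof:} The $N$ extra positions announce activity, so it suffices to treat the informed receiver. Use the ensemble of Lemma \ref{lem:coding} with $L_1=0$, for which $K=O(\ell)$. A codeword of an active user \emph{survives} if it is contained in the output. The receiver accepts a survivor if it is the only survivor of its user, or if it has a position that lies in no other survivor. Every accepted codeword was transmitted. One counter per position implements the rule at the stated cost.

Condition on the transmitted filters. By McDiarmid's inequality we may assume that every block has $(1/2+o(1))B\ge k/2$ positions equal to ``1''. With $\xi$ as in (\ref{eqn:Lambda}), the expected number of false survivors is at most $aM\xi$. This is $o(k)$, since $K\ge(1+\epsilon/2)\log M$ and $K\to\infty$. So with probability $1-o(1)$ there are at most $\delta k$ false survivors.

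Given which codewords survive, the hashes of the false survivors are independent and uniform on the ``1''s of their blocks. A user $u$ remains undecoded only if it has a false survivor and each of its $r'_u$ private positions lies in a false survivor. Jointly with there being at most $\delta k$ false survivors, this has probability at most $M\xi(2\delta)^{r'_u}$. The sum over $u$ is $\Lambda_1$, which was shown to vanish in probability for small $\delta$. $\Box$

\end{document}
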